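# When Small Bounded Noise Can Be Removed from Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orbit $x_n$ of a homeomorphism of a compact subset of $\mathbb R^d$ is observed as $y_n=x_n+e_n$. A condition on the dynamics, the "entropy separation property", is shown to be *necessary and sufficient* for the existence of a filter that is consistent for every orbit and for all independent, mean zero errors (not necessarily identically distributed) below some positive bound. The condition determines the critical bound to within a factor $4(1+\sqrt d)$. It is strictly weaker than Lalley's weak orbit separation property and than Bowen's entropy expansiveness. Sufficiency is proved by an algorithm that is told only one length scale, runs in almost linear time, and allows martingale difference errors. For a $C^1$-generic diffeomorphism of a closed manifold, i.i.d. noise uniform on a sufficiently small ball can be removed if and only if the diffeomorphism is not a $C^1$-limit of diffeomorphisms with homoclinic tangencies.

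## 1 Introduction

Which dynamical systems allow their orbits $x_n$ to be recovered from observations

$$y_n=x_n+e_n \tag{1}$$

when the errors $e_n$ are small and bounded? Lalley [11] showed that uniformly hyperbolic systems do. Lalley and Nobel [13] proved almost sure consistency for expansive systems, with independent errors bounded by one fifth of the expansivity constant. Theorem 3 of Lalley [12] extends consistency in probability, for i.i.d. errors, to systems with the *weak orbit separation property*. The impossibility results of these papers require noise whose support is unbounded or larger than the state space, so they say nothing about small bounded noise. Other work treats signals of zero entropy [7, 17], or competes with the best sliding window rule when the noise law is known [21]; see [16] for a survey.

In this paper the sufficient conditions of [11, 12, 13] are replaced by one that is also necessary. The errors are those of [13]: independent and bounded, with laws that may vary in time.

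**Definition 1.** *A* dynamical system *is a homeomorphism $F$ of a compact set $\Lambda\subset\mathbb R^d$, and its* orbits *are the sequences $x_n=F^nx$, $n\in\mathbb Z$. The class $\mathcal I(\delta)$ consists of all sequences of independent, mean zero random vectors with $|e_n|\le\delta$. The larger class $\mathcal M(\delta)$ consists of all martingale difference sequences with $|e_n|\le\delta$.*

**Definition 2.** *A* filter *is a family of measurable functions $\hat x_n=\hat x_n^{(m)}(y_1,\dots,y_m)$, $1\le n\le m$. It is **weakly consistent** for a class of errors if, for every orbit and every error sequence in the class,*

$$\frac1m\sum_{n=1}^m|\hat x_n-x_n|\longrightarrow0 \tag{2}$$

*in probability. It is **strongly consistent** if the convergence is almost sure.*

To each system we attach a nondecreasing function $P(\Delta)\ge0$, the growth rate of a weighted count of orbit segments that stay within $\Delta$ of one another. If $P(\Delta)>0$, no filter is weakly consistent for $\mathcal I((1+\sqrt d)\Delta)$, even if it uses $F$ (Theorem 1). If $P(\Delta)=0$, a filter that uses only $\Delta$ is strongly consistent for $\mathcal M(\delta)$ whenever $\delta<\Delta/4$ (Theorem 2). The resulting characterization is Corollary 1. The systems now covered include all $C^1$ diffeomorphisms away from homoclinic tangencies. Theorem 3 shows that no larger open set of diffeomorphisms can be covered, even for i.i.d. errors.

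Throughout, $H$, $I$ and $\mathrm{KL}$ denote Shannon entropy, mutual information and relative entropy.

## 2 Clusters of Orbits

Let $\Lambda_k\subset(\mathbb R^d)^k$ be the set of orbit segments $(x_1,\dots,x_k)$. For $u\in(\mathbb R^d)^k$ put $\|u\|^2=\sum_n|u_n|^2$ and $\|u\|_\infty=\max_n|u_n|$. A subset of $\Lambda_k$ is *$\varepsilon$-separated* if $\|u-u'\|_\infty>\varepsilon$ for all distinct members $u,u'$. For each $\varepsilon>0$ fix a partition of $\Lambda$ into a finite number $M(\varepsilon)$ of *$\varepsilon$-cells*, each of diameter at most $\varepsilon$. An $\varepsilon$-separated set has at most $M(\varepsilon)^k$ members.

**Definition 3.** *An $(\varepsilon,\Delta)$-**cluster** is a nonempty $\varepsilon$-separated set $S\subset\Lambda_k$ such that $\|u-u'\|_\infty\le\Delta$ for all $u,u'\in S$. Put*

$$Q_k(\varepsilon,\Delta)=\sup_{S,z}\sum_{u\in S}e^{-\|u-z\|^2/\Delta^2},\qquad P(\Delta)=\sup_{\varepsilon>0}\limsup_{k\to\infty}\frac1k\log Q_k(\varepsilon,\Delta), \tag{3}$$

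*where $S$ ranges over the $(\varepsilon,\Delta)$-clusters and $z$ over $(\mathbb R^d)^k$. Define $h(\Delta)$ in the same way, with the sum replaced by $|S|$.*

Both functions are nondecreasing, and $0\le P\le h$. The weights set entropy against squared distance. Indeed, Jensen's inequality shows that every random vector $U$ with values in $S$ satisfies

$$H(U)-\Delta^{-2}E\|U-z\|^2\le\log\sum_{u\in S}e^{-\|u-z\|^2/\Delta^2}, \tag{4}$$

with equality when the law of $U$ is proportional to the weights. Comparisons of local entropy with squared distance go back to Le Cam [14].

**Theorem 1.** *Let $F$ be a dynamical system with $P(\Delta)>0$. Then no filter, even one that depends on $F$, is weakly consistent for $\mathcal I((1+\sqrt d)\Delta)$.*

The proof is based on Fano's inequality. That inequality produces difficult orbits that change with the sample size, whereas (2) asks for no uniformity over orbits. Step 2 bridges this gap.

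**Proof.** Suppose that a weakly consistent filter exists. Projecting onto the convex hull of $\Lambda$ does not increase its errors, so we may assume that it is bounded. Fix $\varepsilon>0$. We show that $\log Q_k(\varepsilon,\Delta)=o(k)$.

*Step 1: Noise that reveals little.* Let $\Omega$ be the set of sequences $\omega=(x_n,z_n)_{n\in\mathbb Z}$ in which $(x_n)$ is an orbit and $|x_n-z_n|\le\Delta$ for all $n$. It is shift invariant, and compact and metrizable in the product topology. Given $\omega$, let

$$y_n=z_n+\Delta s_n,\qquad s_n\in\{-1,1\}^d,\qquad E_\omega s_n=(x_n-z_n)/\Delta,$$

with all the signs independent. The errors $y_n-x_n$ then belong to $\mathcal I((1+\sqrt d)\Delta)$.

For each $k$ choose a cluster $S$ and a point $z$ for which the sum in (3) is at least $Q_k/2$. Let $U$ give equality in (4), and put $\bar u=EU$. The mean minimizes the expected squared distance, so

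$$\log(Q_k/2)\le H(U)-\Delta^{-2}E\|U-\bar u\|^2 .$$

By convexity, $\|U-\bar u\|_\infty\le\Delta$. Extend $U$ to an orbit with $(x_1,\dots,x_k)=U$. Put $z_n=\bar u_n$ for $1\le n\le k$, and $z_n=x_n$ otherwise. This defines a random point of $\Omega$; call its law $\nu_k$. Let $Y=(y_1,\dots,y_k)$ be the resulting observations.

A sign with mean $t$ has relative entropy at most $t^2$ with respect to a fair sign, because $\log s\le s-1$. Mutual information is at most the mean relative entropy with respect to any fixed law. Taking that law to be the one of $dk$ fair signs gives $I(U;Y)\le\Delta^{-2}E\|U-\bar u\|^2$. Hence

$$\log(Q_k/2)\le H(U\mid Y). \tag{5}$$

*Step 2: The Bayes error tends to zero.* Put $\hat U=E(U\mid Y)$ and $b_k=k^{-1}E\|U-\hat U\|^2$. Suppose that $b_k\ge\eta>0$ along a subsequence. Let $\mu_k$ be the average of the images of $\nu_k$ under the left shifts by $0,\dots,k-1$. Along a further subsequence, $\mu_k$ converges weakly to a probability measure $\mu$ on $\Omega$.

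The filter is bounded and is consistent for each $\omega$. By bounded convergence,

$$\int E_\omega\,\frac1m\sum_{n=1}^m|\hat x_n-x_n|^2\,d\mu(\omega)\longrightarrow0 .$$

There are therefore $n\le m$ and a bounded measurable $f$ such that

$$g(\omega)=E_\omega|f(y_1,\dots,y_m)-x_n|^2$$

satisfies $\int g\,d\mu<\eta$. Bounded continuous functions are dense in $L^2$ of the law of $(y_1,\dots,y_m)$ under $\mu$, so we may take $f$ continuous. Then $g$ is continuous, being a finite sum of continuous terms, one for each sign pattern.

Estimate $U_{n+j}$ by $f(y_{j+1},\dots,y_{j+m})$ for $0\le j\le k-m$, and estimate the other $m-1$ coordinates of $U$ by $0$. The conditional mean does at least as well, so

$$b_k\le\int g\,d\mu_k+O(m/k).$$

Along the subsequence, the right side tends to $\int g\,d\mu<\eta$. This contradiction shows that $b_k\to0$.

*Step 3: The conditional entropy is $o(k)$.* Put $a_n=0$ if $|U_n-\hat U_n|\le\varepsilon/2$. Otherwise let $a_n\in\{1,\dots,M(\varepsilon)\}$ label the $\varepsilon$-cell containing $U_n$. Since $S$ is $\varepsilon$-separated, $Y$ and $a_1,\dots,a_k$ determine $U$. The average $t_k$ of the probabilities $\Pr(a_n\ne0)$ is at most $4b_k/\varepsilon^2$, which tends to zero. By subadditivity and concavity of entropy,

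$$\frac1kH(U\mid Y)\le-t_k\log t_k-(1-t_k)\log(1-t_k)+t_k\log M(\varepsilon)\longrightarrow0 .$$

By (5), $\log Q_k=o(k)$. As $\varepsilon$ was arbitrary, $P(\Delta)=0$. ∎

## 3 The Entropy Separation Property

**Definition 4.** *A dynamical system has the **entropy separation property**, with threshold $\Delta>0$, if $P(\Delta)=0$.*

The weak orbit separation property of [12], with threshold $\Delta$, includes the following requirement. For some $\alpha>0$, any two distinct points whose orbits remain within $\Delta$ at all times satisfy

$$|F^nx-F^nx'|>\alpha|x-x'|\qquad\text{for all }n\in\mathbb Z. \tag{6}$$

An expansive system with constant $\Delta$ meets the requirement vacuously.

**Proposition 1.** *Requirement (6) implies that $h(\Delta)=0$, and hence that $P(\Delta)=0$.*

**Proof.** Fix $\varepsilon>0$ and an integer $L\ge1$. We claim that for some $T\ge L$, the conditions $|x-x'|\le\alpha\varepsilon$ and $\max_{|n|\le T}|F^nx-F^nx'|\le\Delta$ imply that $|F^jx-F^jx'|\le\varepsilon$ for $0\le j<L$.

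If not, compactness gives points $x,x'$ whose orbits always remain within $\Delta$, with $|x-x'|\le\alpha\varepsilon$ and $|F^jx-F^jx'|\ge\varepsilon$ for some $j$. This contradicts (6), applied to $F^jx,F^jx'$ with $n=-j$.

A member of an $(\varepsilon,\Delta)$-cluster $S$ is therefore determined by the $\varepsilon$-cells of its first $T$ and last $T$ coordinates, together with the $\alpha\varepsilon$-cells of the intermediate coordinates $T+1,T+1+L,\dots$. So $|S|\le M(\varepsilon)^{2T}M(\alpha\varepsilon)^{k/L+1}$. Let $k\to\infty$ and then $L\to\infty$. ∎

Many other systems have the property. Let $h^*(\Delta)$ be the supremum over $x$ of the topological entropy of the set $\{x':|F^nx-F^nx'|\le\Delta\text{ for all }n\ge0\}$. The system is *entropy expansive* if $h^*(\Delta)=0$ for some $\Delta>0$. Bowen [2, Proposition 2.2] proved that, for all $\varepsilon,\eta>0$, the segments within $\Delta$ of a given $u\in\Lambda_k$ can be covered by $Ce^{(h^*(\Delta)+\eta)k}$ balls of radius $\varepsilon$. Here distances are in $\|\cdot\|_\infty$, and $C$ is independent of $u$ and $k$. Thus

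$$P(\Delta)\le h(\Delta)\le h^*(\Delta). \tag{7}$$

Every entropy expansive system therefore has the entropy separation property. Time-one maps of Lorenz attractors are examples [18].

**Smoothing Algorithm E:** The inputs are $y_1,\dots,y_m$ and a number $\Delta>0$. Choose integers $k=\kappa_m$ with

$$\kappa_m\to\infty,\qquad \kappa_m\log\kappa_m=o(\log m), \tag{8}$$

for instance $\kappa_m=\lceil\sqrt{\log m}\,\rceil$. Cut the series into $N=\lfloor m/k\rfloor$ consecutive blocks $Y^1,\dots,Y^N$ of length $k$. Let $\Gamma$ be the grid of points of $(\mathbb R^d)^k$ whose $dk$ scalar coordinates are multiples of $1/k$ in $[-k,k]$. For $z\in\Gamma$ put

$$K(i,z)=\exp\big(-2\|Y^i-z\|^2/\Delta^2\big)\;\mathbf 1\{\|Y^i-z\|_\infty\le\Delta/4\}. \tag{9}$$

Starting from the uniform distribution $q_0$ on $\Gamma$, compute for $t=0,\dots,k$

$$p_t(z\mid i)=\frac{q_t(z)K(i,z)}{\sum_{z'}q_t(z')K(i,z')},\qquad q_{t+1}(z)=\frac1N\sum_{i=1}^Np_t(z\mid i). \tag{10}$$

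Estimate the $i$th block of the orbit by $\sum_zz\,p_k(z\mid i)$, and the leftover states by $0$. If $K(i,\cdot)$ vanishes identically for some $i$, output $0$ throughout.

Since $|\Gamma|=(2k^2+1)^{dk}=m^{o(1)}$, the algorithm takes $m^{1+o(1)}$ arithmetic operations for fixed $d$.

**Theorem 2.** *Let $F$ be any dynamical system, and let $\delta<\Delta/4$. For every orbit and every error sequence in $\mathcal M(\delta)$, Smoothing Algorithm E satisfies*

$$\limsup_{m\to\infty}\frac1m\sum_{n=1}^m|\hat x_n-x_n|^2\le2\Delta^2P(\Delta)\qquad\text{almost surely.} \tag{11}$$

*In particular, it is strongly consistent for $\mathcal M(\delta)$ if $F$ has the entropy separation property with threshold $\Delta$.*

By Proposition 1, this gives a strongly consistent filter in every case covered by Theorems 2 and 3 of [12]. Combining it with Theorem 1 gives the characterization.

**Corollary 1.** *For a dynamical system $F$ the following are equivalent:*

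*(a) $F$ has the entropy separation property;*

*(b) for some $\delta>0$, some filter, possibly depending on $F$, is weakly consistent for $\mathcal I(\delta)$;*

*(c) for some $\Delta,\delta>0$, Smoothing Algorithm E is strongly consistent for $\mathcal M(\delta)$.*

*Moreover, let $\Delta_*$ be the supremum of the thresholds in (a), and $\delta_*$ the supremum of the bounds in (b), with $\sup\emptyset=0$. Then*

$$\Delta_*/4\le\delta_*\le(1+\sqrt d)\,\Delta_* .$$

Several ingredients of the algorithm and its analysis are borrowed. The iteration (10) is Blahut's [1] for the rate-distortion function, and the telescoping argument in Step 1 below is that of Csiszár and Tusnády [4]. Posterior means under a fitted prior are standard in empirical Bayes estimation [9], and denoising by lossy compression is studied in [5, 22]. The change of measure in Step 2 is familiar from the theory of tempered posteriors [23].

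What makes the error vanish for systems of positive entropy is a cancellation. The entropy of the signal enters only through its conditional entropy given the fit, and the cutoff in (9) confines that conditional law to a cluster.

**Proof of Theorem 2.** Fix $\varepsilon>0$ with $\delta+2\varepsilon\le\Delta/4$. Write $Y^i=X^i+W^i$, where $X^i\in\Lambda_k$ is the signal block and $W^i$ is the noise block. Let $S_0$ be a maximal $\varepsilon$-separated subset of $\Lambda_k$. Then $|S_0|\le M(\varepsilon)^k=m^{o(1)}$. Choose $u(i)\in S_0$ with $\|X^i-u(i)\|_\infty\le\varepsilon$. These choices do not depend on the noise.

For large $m$, each $u\in S_0$ has a grid point $\tilde u\in\Gamma$ with $\|u-\tilde u\|_\infty\le\varepsilon$. Then $K(i,\tilde u(i))>0$. By induction, $q_t(z)>0$ whenever $K(i,z)>0$ for some $i$, so (10) is well defined.

Hold the data fixed. Call a probability kernel $p(z\mid i)$ *admissible* if it vanishes wherever $K$ does. Given such a kernel, let $\xi$ be uniform on $\{1,\dots,N\}$, let $Z$ have conditional law $p(\cdot\mid\xi)$, and put $U=u(\xi)$. The symbols $\mathbf E$, $H$ and $I$ will refer to these auxiliary variables. Admissibility gives

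$$\|Z-U\|_\infty\le\Delta/4+\delta+\varepsilon\le\Delta/2. \tag{12}$$

*Step 1: Comparison with the true signal.* Define

$$\Psi(p)=\frac2{\Delta^2}\mathbf E\|Y^\xi-Z\|^2+I(\xi;Z),\qquad L_t=-\frac1N\sum_i\log\sum_zq_t(z)K(i,z).$$

If $p$ is admissible and $\bar p$ is the law of $Z$, substitution of (10) gives

$$\Psi(p)-L_t=\frac1N\sum_i\mathrm{KL}\big(p(\cdot\mid i)\,\|\,p_t(\cdot\mid i)\big)-\mathrm{KL}(\bar p\,\|\,q_t). \tag{13}$$

For $p=p_t$ we have $\bar p=q_{t+1}$. Using (13) at times $t$ and $t+1$ shows that $L_{t+1}\le\Psi(p_t)\le L_t$.

For general admissible $p$, joint convexity of relative entropy bounds the average in (13) below by $\mathrm{KL}(\bar p\,\|\,q_{t+1})$. Hence

$$L_t-\Psi(p)\le\mathrm{KL}(\bar p\,\|\,q_t)-\mathrm{KL}(\bar p\,\|\,q_{t+1}).$$

Sum over $0\le t<k$ and use $\mathrm{KL}(\bar p\,\|\,q_0)\le\log|\Gamma|$. This gives

$$\Psi(p_k)\le L_k\le\Psi(p)+k^{-1}\log|\Gamma|=\Psi(p)+o(k).$$

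Take $p(\cdot\mid i)$ to be the point mass at $\tilde u(i)$. Its information term is at most $H(U)$, and $\|Y^i-\tilde u(i)\|^2\le\|Y^i-u(i)\|^2+\varepsilon\Delta k/2$. From now on let $Z$ be drawn from $p_k$. We have shown that

$$\frac2{\Delta^2}\mathbf E\big(\|Y^\xi-Z\|^2-\|Y^\xi-U\|^2\big)+I(\xi;Z)\le H(U)+\frac{\varepsilon k}\Delta+o(k).$$

Since $U$ is a function of $\xi$, the chain rule gives $I(\xi;Z)=I(U;Z)+I(\xi;Z\mid U)$. Also, by (12),

$$\|Y^\xi-Z\|^2-\|Y^\xi-U\|^2\ge\|Z-U\|^2-2\langle W^\xi,Z-U\rangle-\varepsilon\Delta k .$$

With $D=\Delta^{-2}\mathbf E\|Z-U\|^2$, it follows that

$$2D\le\Big[\frac4{\Delta^2}\mathbf E\langle W^\xi,Z-U\rangle-I(\xi;Z\mid U)\Big]+H(U\mid Z)+\frac{3\varepsilon k}\Delta+o(k). \tag{14}$$

*Step 2: The noise term.* For $z\in\Gamma$ with $\|z-u(i)\|_\infty\le\Delta/2$, put

$$T_i(z)=\exp\Big(\frac4{\Delta^2}\langle W^i,z-u(i)\rangle-\frac{\|z-u(i)\|^2}{2\Delta^2}\Big).$$

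Then $0\le T_i(z)\le e^{k/2}$. By Hoeffding's lemma, the conditional expectation of $\exp\langle v,e_n\rangle$ given the earlier errors is at most $\exp(\delta^2|v|^2/2)$. Apply this at each time in block $i$. Since $\delta\le\Delta/4$, the conditional expectation of $T_i(z)$ given the earlier blocks is at most $1$.

Let $N_u$ be the number of $i$ with $u(i)=u$. For fixed $u\in S_0$ and $z\in\Gamma$ with $\|z-u\|_\infty\le\Delta/2$, Azuma's inequality shows that

$$\sum_{i:\,u(i)=u}T_i(z)\le N_u+N^{3/4} \tag{15}$$

fails with probability at most $\exp(-N^{1/2}e^{-k}/2)$. There are $m^{o(1)}$ such pairs, and $N^{1/2}e^{-k}=m^{1/2-o(1)}$. By the Borel–Cantelli lemma, almost surely (15) holds for all the pairs once $m$ is large. We work on this event.

Let $r(z\mid u)$ be the conditional law of $Z$ given $U=u$, for $N_u>0$. By (12), it charges only pairs covered by (15). Since $I(\xi;Z\mid U)=\mathbf E\log[p_k(Z\mid\xi)/r(Z\mid U)]$, Jensen's inequality gives

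$$\begin{aligned}
\frac4{\Delta^2}\mathbf E\langle W^\xi,Z-U\rangle-\frac D2-I(\xi;Z\mid U)
&=\mathbf E\log\frac{T_\xi(Z)\,r(Z\mid U)}{p_k(Z\mid\xi)}\\
&\le\log\sum_{u,z}r(z\mid u)\,\frac1N\sum_{i:\,u(i)=u}T_i(z)\\
&\le\log\big(1+|S_0|N^{-1/4}\big)=o(1).
\end{aligned}$$

The dependence of $r$ on the data is harmless, because (15) holds for all pairs at once. The bracket in (14) is thus at most $D/2+o(1)$.

*Step 3: The entropy term.* Given $Z=z$, the possible values of $U$ are $\varepsilon$-separated and, by (12), lie within $\Delta/2$ of $z$. They form an $(\varepsilon,\Delta)$-cluster. Applying (4) conditionally gives

$$H(U\mid Z)\le D+\log Q_k(\varepsilon,\Delta).$$

Inserting this bound and that of Step 2 in (14), we obtain $D/2\le\log Q_k(\varepsilon,\Delta)+3\varepsilon k/\Delta+o(k)$. Hence

$$\limsup_{m\to\infty}\frac1k\mathbf E\|Z-U\|^2\le2\Delta^2P(\Delta)+6\varepsilon\Delta .$$

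The estimate of block $i$ is $\mathbf E(Z\mid\xi=i)$. By Jensen's inequality and (12),

$$\frac1m\sum_{n=1}^m|\hat x_n-x_n|^2\le\frac1k\mathbf E\|Z-X^\xi\|^2+O(k/m)\le\frac1k\mathbf E\|Z-U\|^2+\varepsilon\Delta+\varepsilon^2+o(1).$$

Letting $\varepsilon\to0$ along a sequence proves (11). When $P(\Delta)=0$, the Cauchy–Schwarz inequality gives (2). ∎

## 4 Example: Chaos at Every Scale

The weights in (3) cannot be dropped. We construct a system with $P(1)=0$ and $h(\Delta)>0$ for every $\Delta>0$. By Proposition 1 and (7), it has neither the weak orbit separation property nor entropy expansiveness. Yet noise in $\mathcal M(\delta)$ can be removed from it for every $\delta<1/4$. The construction uses random parity checks, a standard device of coding theory [8].

Fix $b>0$. For a binary linear code $C$ put $A(C)=\sum_{c\in C}e^{-b|c|}$, where $|c|$ is the Hamming weight. The function $e^{-b|\cdot|}$ has nonnegative Fourier coefficients on the binary cube. Poisson summation therefore gives

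$$\sum_{c\in C}e^{-b|c+w|}\le A(C)\qquad\text{for every word }w. \tag{16}$$

Choose $\ell$ with $(1+e^{-b\ell})^3\le2$, and let $C_0$ be the code that repeats each of three bits $\ell$ times. Then $A(C_0)\le2$. If $A(C_j)\le2$, then $A(C_j\times C_j)\le4$. Two independent uniform linear functionals both vanish at a given nonzero vector with probability $1/4$. Hence some subcode $C_{j+1}\subset C_j\times C_j$ of codimension at most $2$ has $A(C_{j+1})\le1+3/4<2$. By induction, $C_j$ has length $n_j=3\ell2^j$ and dimension at least $2^j+2$.

Let $\Sigma^j$ consist of all shifts of doubly infinite concatenations of words of $C_j$. These subshifts decrease with $j$; let $\Sigma_b$ be their intersection. Each $\Sigma^j$ has entropy at least $(\log2)/(3\ell)$, and so has at least $2^{k/(3\ell)}$ words of length $k$. By compactness, the same is true of $\Sigma_b$, which thus has positive entropy.

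A word $v$ of length $k$ in $\Sigma_b$ splits, in one of $n_j$ phases, into at most $k/n_j$ words of $C_j$ and at most $2n_j$ other symbols. By (16), the sum of $e^{-b|v+w|}$ over such $v$ is at most $n_j4^{n_j}2^{k/n_j}$. Since $j$ is arbitrary,

$$\sup_w\sum_ve^{-b|v+w|}=e^{o(k)}. \tag{17}$$

Let $\psi$ be a homeomorphism from $\{0,1\}^{\mathbb Z}$ onto the middle thirds Cantor set under which the first ternary digit is $2\omega_0$. Put

$$b_i=9^{-i}/36,\qquad\Lambda^{(i)}=3^{-i}\big(1+\psi(\Sigma_{b_i})\big),\qquad\Lambda=\{0\}\cup\bigcup_{i\ge0}\Lambda^{(i)}\subset\mathbb R .$$

Let $F$ fix $0$ and act as the shift on each piece. This is a homeomorphism. The pieces have positive entropy and their diameters tend to zero, so $h(\Delta)>0$ for all $\Delta>0$.

Now fix $\varepsilon>0$, an $\varepsilon$-separated set $S\subset\Lambda_k$, and $z\in\mathbb R^k$. At most one member of $S$ lies in $[0,\varepsilon]^k$. The others come from a finite list of pieces that depends only on $\varepsilon$.

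Consider one such piece $\Lambda^{(i)}$. Each segment $u$ in it has an itinerary $v$, a word of length $k$ in $\Sigma_{b_i}$. The itinerary, extended by a bounded number of symbols at each end, determines $u$ to within $\varepsilon$. So the number of members of $S$ with a given itinerary is bounded independently of $k$. Put $w_n=1$ if $z_n>\frac32\,3^{-i}$, and $w_n=0$ otherwise. If $v_n\ne w_n$ then $|u_n-z_n|\ge3^{-i}/6$, and so $\|u-z\|^2\ge b_i|v+w|$. By (17), $Q_k(\varepsilon,1)=e^{o(k)}$. Thus $P(1)=0$.

## 5 Homoclinic Tangencies

Let $\Lambda$ now be a closed smooth submanifold of $\mathbb R^d$, and give its $C^1$ diffeomorphisms the $C^1$ topology. A *homoclinic point* of a hyperbolic periodic point $p$ is a point $q\ne p$ of $W^s(p)\cap W^u(p)$. It is a *tangency* if the intersection at $q$ is not transverse. Let $\mathcal T$ be the closure of the set of diffeomorphisms that have a tangency.

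Ridout and Judd [20] found that near tangencies limit noise reduction by gradient descent. For generic diffeomorphisms, membership in $\mathcal T$ decides whether any filter can succeed.

**Definition 5.** *A diffeomorphism $F$ has **tight homoclinic pairs** if, for every $a>0$, some hyperbolic periodic point has distinct transverse homoclinic points $q,q'$ with*

$$\sum_{n\in\mathbb Z}|F^nq-F^nq'|<a. \tag{18}$$

A density $\phi$ on $\mathbb R^d$ has *bounded variation* if $\int|\phi(w+v)-\phi(w)|\,dw\le C_\phi|v|$ for all $v$. The uniform density on a ball of any radius is an example.

**Theorem 3.** *Let $F$ be a $C^1$ diffeomorphism of $\Lambda$.*

*(a) If $F\notin\mathcal T$, then for some $\Delta>0$ Smoothing Algorithm E is strongly consistent for $\mathcal M(\delta)$ whenever $\delta<\Delta/4$.*

*(b) If $F$ has tight homoclinic pairs, and the errors are i.i.d. with any density of bounded variation, then no filter is weakly consistent.*

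*(c) Every member of $\mathcal T$ is a limit of diffeomorphisms with tight homoclinic pairs. The diffeomorphisms covered by (a) or (b) form a residual set.*

Part (b) adapts the homoclinic argument of [11, 12, 13] to noise of arbitrarily small support. The perturbation used for (c) is of a standard kind; compare [6] and [15, Remark 1.1].

**Proof.** (a) Liao, Viana and Yang [15, Theorem B] proved that every $F\notin\mathcal T$ is entropy expansive. Apply (7) and Theorem 2.

(b) Take $a=1/(2C_\phi)$, and let $q,q'$ be transverse homoclinic points of $p$ satisfying (18). The orbits of $p,q,q'$ form a compact hyperbolic set $\Lambda_0$. By standard hyperbolic theory [10, Section 6.4], [19, Section 1.2], there are $C,c>0$ and $\theta\in(0,1)$ with the following properties.

(i) Both $F^nq$ and $F^nq'$ are within $C\theta^{|n|}$ of $F^np$ for all $n$.

(ii) For $\gamma\le c$, every doubly infinite $\gamma$-pseudo-orbit in $\Lambda_0$ stays within $C\gamma$ of a true orbit.

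(iii) If two orbits always stay within $c$ of $\Lambda_0$, and are within $c$ of each other at times $n-T,\dots,n+T$, then they are within $C\theta^T$ at time $n$.

Let $l$ be a large multiple of the period of $p$. For $\omega\in\{0,1\}^{\mathbb Z}$, concatenate blocks of length $2l$. The $j$th block is centered at time $2jl$, and equals $(F^nq)_{-l\le n<l}$ if $\omega_j=0$ and $(F^nq')_{-l\le n<l}$ if $\omega_j=1$. By (i) and (ii), the concatenation stays within $\eta=2C^2\theta^l$ of an orbit $x^\omega$. Take $l$ so large that $2\eta\le c$. By (iii), the map $\omega\mapsto x^\omega$ is continuous.

Let $\omega'$ differ from $\omega$ only at $j$. Over the $j$th block, the distances $|x_n^\omega-x_n^{\omega'}|$ sum to at most $a+4l\eta$. At a time $T+1$ steps outside the block, the distance is at most $\min(2\eta,C\theta^T)$. We can therefore fix $l$, independently of $\omega$ and $j$, so that

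$$\sum_n|x_n^\omega-x_n^{\omega'}|\le2a,\qquad|x_{2jl}^\omega-x_{2jl}^{\omega'}|\ge r:=|q-q'|/2 .$$

Total variation distance is subadditive over products. The laws of the observations under $x^\omega$ and $x^{\omega'}$ are thus at distance at most $C_\phi a=1/2$. For any estimate of the state at time $2jl$, the expected errors under these two orbits consequently sum to at least $r/2$.

Now let the $\omega_j$ be independent fair bits. The expected error of any filter is then at least $r/4$ at every multiple of $2l$. So the expectation of the average in (2) has lower limit at least $r/(8l)$. A weakly consistent filter, projected onto the convex hull of $\Lambda$, would make this expectation tend to zero by bounded convergence.

(c) Let $q$ be a tangency for a periodic point $p$ of $F$. The point $q$ is isolated in the closure of its orbit. We can therefore choose a neighborhood $V$ of $q$, with closure disjoint from the orbit of $p$, and compact disks $D^s\subset W^s(p)$ and $D^u\subset W^u(p)$ about $q$, such that $F^nD^s$ and $F^{-n}D^u$ miss $V$ for all $n\ge1$.

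Choose coordinates near $q$ in which $D^s$ is given by the vanishing of the last $\dim D^u$ coordinates. Parametrize $D^u$ by $t\in\mathbb R^{\dim D^u}$, with $q$ at $t=0$, and let $\beta(t)$ be those last coordinates along $D^u$. Transverse intersections correspond to nondegenerate zeros of $\beta$. The matrix $B=D\beta(0)$ is singular.

A $C^1$-small change, supported near $0$, makes $\beta(t)=Bt$ on a neighborhood of $0$. In that neighborhood choose distinct nonzero $t_j\in\ker B$ tending to $0$, and disjointly supported bump functions $\chi_j$ equal to $1$ near $t_j$. Add to $\beta$ the series

$$\sum_jc_j\chi_j(t)(t-t_j).$$

Here the $c_j>0$ are chosen so that $B+c_j\mathrm{Id}$ is invertible and the $C^1$ norms of the terms have an arbitrarily small sum. Every $t_j$ is then a nondegenerate zero.

Using a fixed local retraction onto $D^u$ and a fixed cutoff, extend this displacement of $D^u$ to a diffeomorphism $g$ that is $C^1$-close to the identity and supported in $V$. Put $G=g\circ F$. For $n\ge1$ we have $G^n=F^n$ on $D^s$, and $G^{-n}\circ g=F^{-n}$ on $D^u$. So $D^s$ and $gD^u$ are stable and unstable disks of $p$ for $G$, and they meet transversally at distinct points $q_j\to q$.

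The distances $|G^nq_j-G^nq_{j+1}|$ decay exponentially in $|n|$, uniformly in $j$. For each $n$ they tend to zero as $j\to\infty$. Their sum over $n$ thus tends to zero, and $G$ has tight homoclinic pairs. This proves the first assertion.

Finally, let $\mathcal U_a$ be the set of diffeomorphisms that have a pair as in (18). It is open, because hyperbolic periodic points and transverse homoclinic points persist and move continuously under perturbation, with locally uniform constants in (i). By the first assertion, $\mathcal U_a\cup\mathcal T^c$ is dense. The intersection of these open dense sets over $a=1,\frac12,\frac13,\dots$ consists of diffeomorphisms covered by (a) or (b). ∎

## 6 Concluding Remarks

(1) The errors used in Theorem 1 are independent but not identically distributed. If consistency is required only for i.i.d. errors, the entropy separation property remains sufficient, but its necessity is proved here only for the generic diffeomorphisms of Theorem 3. The constants $1/4$ and $1+\sqrt d$ are not claimed to be optimal.

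(2) The bound (11) is useful even when consistency is impossible. Buzzi [3] proved that $h^*(\Delta)\to0$ as $\Delta\to0$ for every $C^\infty$ diffeomorphism of a closed manifold. With $\Delta=5\delta$, the limiting mean square error for such a system is at most $50\,\delta^2h^*(5\delta)=o(\delta^2)$, whether or not there are tangencies.

(3) The proof of Theorem 2 uses the dynamics only through the sets $\Lambda_k\subset\Lambda^k$. It therefore applies to discontinuous or noninvertible maps, and to bounded scalar measurements of a system, provided that $P$ is computed from the measured segments.

(4) The running time of Smoothing Algorithm E is almost linear only asymptotically. The grid $\Gamma$ is large at realistic sample sizes, and we have not tested the algorithm numerically.
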